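\documentclass[10pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\LP}{\mathrm{LP}}
\setlist{nosep,topsep=4pt}
\title{How Well Can AI Agents Share One Human?\\An Approximation Scheme for Clarification Requests with Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
When several AI agents report to one person, each must decide whether to search for missing information or to ask, and the person must decide whom to answer. Wang, Liu, and Wang (2026) model this problem with known parameters, independent searches, and a human who is available independently in each period. They prove that their Pairwise Coordination Policy (PCP) is within a factor of two of the optimum when no search can succeed, and they leave open whether a constant factor can be guaranteed when search is useful. We settle the question for their model. We first show that PCP has no such guarantee: with $n$ tasks, it can cost $\Omega(\sqrt n)$ times the optimum. We then give a different policy, obtained from one linear program of pseudo-polynomial size, that achieves the factor of two on every instance. Our main result is an efficient polynomial-time approximation scheme. For every $\eps>0$ and every instance, it gives a randomized policy whose expected cost is at most $1+\eps$ times that of the best adaptive policy. Its running time is a fixed polynomial in the input length, multiplied by a doubly exponential function of $1/\eps$.
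\end{abstract}

\section{Introduction}

People increasingly run several AI agents side by side, and any of these agents may find that its instructions leave something out. The agent can look through existing records, which takes time and may find nothing, or it can ask the person who delegated the task. An answer settles the matter, but the person gives one answer at a time and is often away. Whether one agent should search thus depends on how many of the others will end up asking.

\citet{wang} formulate this problem as a dynamic program with exponentially many states. They propose the Pairwise Coordination Policy (PCP), which is built from exact solutions for one and two tasks. Their main guarantee (their Theorem~3) has two parts. If no search can succeed, PCP is within a factor of two of the optimum. Otherwise, the bound rests on a Bellman-residual condition that need not hold and is about as expensive to verify as the dynamic program is to solve. They leave a constant factor for the full model as an open problem.

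The difficulty is that search makes the demand for the human both random and controllable. Without search, every task needs exactly one answer, and only the order of the answers matters. With search, an optimal controller may let each agent's effort depend on the outcomes of all the others. We study how closely an efficient policy can approach this fully adaptive benchmark.

We begin with the factor of two. It does not extend to PCP in the full model, where PCP can cost $\Omega(\sqrt n)$ times the optimum on $n$ tasks (Proposition~\ref{prop:pcp}). It does hold on every instance for another policy, in which each agent acts as if it had a human of its own while the real human works through the resulting backlog (Theorem~\ref{thm:two}). This policy requires one linear program of pseudo-polynomial size.

Our main result replaces the factor of two by $1+\eps$ (Theorem~\ref{thm:main}). It holds in the model of \citet{wang} with no restriction on search, work, weights, fees, or the probability of availability. The running time is $f(\eps)$ times a polynomial in the binary input length, where $f$ is doubly exponential. The scheme splits the tasks by urgency. The less urgent tasks book times with the human through a linear program. The urgent tasks go through a short initial round of searches. We show that this round costs almost nothing relative to the optimum, and that the expected number of urgent tasks it leaves unresolved is bounded in terms of $\eps$ alone. These tasks can then be coordinated by a small dynamic program.

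Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:model} states the model. Section~\ref{sec:two} treats the factor of two, Section~\ref{sec:scheme} develops the approximation scheme, and Section~\ref{sec:conclusion} concludes. The appendix contains all proofs.

\section{Literature Review}\label{sec:lit}

We draw on three lines of work: shared assistance and restless bandits, service of departing customers, and approximation schemes for scheduling.

\subsection{Shared assistance and restless bandits}

The model, PCP, and the two structural facts in Section~\ref{sec:structure} are due to \citet{wang}. We know of no other approximation guarantee for this model. Related problems of sharing an operator among robots have been treated as restless bandits \citep{dahiya}. Our factor-two policy starts from the relaxation of \citet{whittle}, which imposes capacity only in expectation. \citet{guha} use this relaxation to obtain constant factors for certain reward-maximizing bandits. The idea of steering a real system by independent virtual copies appears in the Follow-the-Virtual-Advice policy of \citet{hong}, which is designed for long-run average reward with many arms. We add a coupling of the virtual and real humans and a potential argument that bounds the backlog for any number of tasks.

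\subsection{Serving customers who may depart}

A task that resolves itself by search resembles a customer who leaves a queue. \citet{cygan} give a $0.709$-approximation for maximizing the reward collected from customers who depart with fixed probabilities, and \citet{segev} gives a quasi-polynomial approximation scheme. In our setting, departures are controlled and costly, the server is intermittent, and the objective is a cost. Like Segev, we transfer policies between a model and a rounded version of it by coupling.

\subsection{Approximation schemes for scheduling}

Linear relaxations of adaptive scheduling policies were developed by \citet{mohring}, and randomized rounding of time-indexed programs is standard \citep{schulz}. Geometric time grids and the separation of jobs by scale are used in the deterministic schemes of \citet{afrati} and \citet{skutella}. We choose the separating scale by a shifting argument \citep{hochbaum}. Our stopping rule for initial searches is a reservation-value rule in the spirit of \citet{weitzman}, and we compress states using Erlang's method of stages and a probabilistic counter in the spirit of \citet{morris}. The main new ingredient is Proposition~\ref{prop:screen}, which reduces an arbitrary number of urgent tasks to a bounded expected number.

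\section{Model}\label{sec:model}

We use the model of \citet{wang} without change and restate it here.

\subsection{Tasks and searches}

There are $n$ tasks, each with its own agent. Task $i$ has $b_i\in\mathbb Z_{\ge0}$ units of independent work and one missing requirement. It is complete once the work is done and the requirement is \emph{resolved}, either by a successful search or by an answer from the human.

The requirement is in the records with probability $p_i\in[0,1)$. If it is, each search finds it independently with probability $\alpha_i\in(0,1]$. Let $\sigma_i\in\{1,2,\ldots,\infty\}$ be the index of the first search that would succeed. The $\sigma_i$ are independent and are learned only by searching. Write
\[
\Lambda_i(k)=\Pr(\sigma_i>k)=1-p_i+p_i(1-\alpha_i)^k,\qquad
q_i(k)=\frac{p_i\alpha_i(1-\alpha_i)^k}{\Lambda_i(k)},\qquad
L_i(k)=\E\min\{\sigma_i,k\}.
\]
Thus $q_i(k)$ is the success probability after $k$ failures. It is nonincreasing and tends to zero.

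\subsection{Timing and costs}

Periods are numbered $1,2,\ldots$. In period $t$, a central controller first submits any questions it chooses. It then observes the human's availability $A_t\in\{0,1\}$, where $\Pr(A_t=1)=a\in(0,1]$ independently of everything else. An available human answers at most one submitted question, chosen by the controller. Each agent then searches once, does one unit of work, or waits. Outcomes take effect when the period ends. An agent may search or work while its question is pending, and a successful search withdraws the question.

Task $i$ costs $w_i>0$ in every period up to and including its completion period $C_i$. It also pays $c_i>0$ per search, $\kappa_i\ge0$ for submitting its question, and $\eta\ge0$ for an answer. Put $f_i=\kappa_i+\eta$. All parameters are known, and in statements about running time they are rational and encoded in binary. Let $J^\pi$ be the expected total cost of a nonanticipative, possibly randomized, policy $\pi$, and let $V^*=\inf_\pi J^\pi$. For a set $I$ of tasks, $V_I$ is the optimal cost when only these tasks are present, and $V_i=V_{\{i\}}$.

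All tasks start unresolved and unsubmitted. Other states reduce to this case: past failures only update $p_i$, a pending question amounts to $\kappa_i=0$, and a resolved task adds a constant.

\subsection{Structural properties}\label{sec:structure}

Define
\[
B_{\max}=\sum_i\Bigl(w_ib_i+\frac{nw_i}a+f_i\Bigr),\qquad
M_i=\min\{k\ge0:q_i(k)B_{\max}\le c_i\}.
\]
We use two results of \citet[Propositions~A.1 and~A.2, and Lemma~B.4]{wang}.
\begin{enumerate}[label=(F\arabic*)]
\item Each $V_I$ is attained by a deterministic stationary policy that never searches task $i$ after $M_i$ failures or in the period in which $i$ is answered.
\item From any state and under any policy, the expected cost incurred by the tasks in a set $I$ is at least their optimal cost when alone. Hence $V_I+V_{I'}\le V_{I\cup I'}$ for disjoint sets $I$ and $I'$.
\end{enumerate}
Since $\Pr(\sigma_i=k+1)\le1/(k+1)$ and $\Lambda_i\ge1-p_i$, we have $M_i\le\bar M:=\max_jB_{\max}/(c_j(1-p_j))$.

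Our lower bounds use the cost of searching at most $k$ times and, if all searches fail, being answered in period $t$:
\begin{align}
F_i(k,t)&=\E\Bigl[c_i\min\{\sigma_i,k\}+\ind{\sigma_i\le k}\,w_i(b_i+\sigma_i)+\ind{\sigma_i>k}\bigl(f_i+w_i\max\{b_i+k,t\}\bigr)\Bigr]\label{eq:F}\\
&=w_ib_i+(c_i+w_i)L_i(k)+\Lambda_i(k)\bigl[f_i+w_i(t-b_i-k)^+\bigr].\notag
\end{align}

\begin{lemma}[Search budgets]\label{lem:budget}
Fix an optimal policy for $I$ as in \textup{(F1)}. Let $J_i$ be the expected cost of task $i\in I$, and let $u_i$ be the probability that it is answered. There are random integers $0\le k_i\le M_i$ and $t_i>k_i$, jointly independent of $\sigma_i$, such that task $i$ is searched $\min\{\sigma_i,k_i\}$ times and is answered exactly when $\sigma_i>k_i$, in period $t_i$. Moreover,
\[
u_i=\E\Lambda_i(k_i),\qquad J_i\ge\E F_i(k_i,t_i),\qquad J_i\ge u_i\max\{f_i,w_i/a\}.
\]
\end{lemma}

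Lemma~\ref{lem:budget} says that, seen from a single task, an adaptive policy is a random search budget and a random answer time. Appendix~\ref{app:budget} gives the proof.

\section{Does the factor of two survive search?}\label{sec:two}

The answer depends on the policy. We show that it is negative for PCP and positive for a policy based on a linear relaxation.

\subsection{Pairwise prices can fail}

PCP estimates the remaining cost by $\widehat V=\sum_iV_i+\sum_{i<j}(V_{\{i,j\}}-V_i-V_j)$, with each term evaluated at the state in question. In every period, it selects a plan that minimizes the expected immediate cost plus the expected value of $\widehat V$ at the next state. Its candidate plans obey the search restrictions in (F1) and change the state with positive probability. They submit at most one new question, which is answered if the human is available, and every agent with work left either works or searches.

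\begin{proposition}[No constant factor for PCP]\label{prop:pcp}
For every integer $m\ge6$, there is a portfolio of $n=m^2+m$ tasks with $a=1$, $w_i=1$, and $b_i=f_i=0$ on which PCP, with exact minimization and any tie rule, has
\[
J^{\rm PCP}\ge\frac{m-1}{88}\,V^*.
\]
\end{proposition}

In the example, $m^2$ tasks can search cheaply, but not so cheaply that a pair of them would do so. The pairwise prices therefore predict a queue of order $m^2$, and the other $m$ tasks pay for very expensive searches to escape it. In fact, the cheap tasks soon resolve themselves, so the expensive ones would face a queue of order $m$ only. The calculation is in Appendix~\ref{app:pcp}.

\subsection{The Virtual-Human Policy}

A \emph{local policy} controls one task as if it had a human of its own, subject to the search restrictions in (F1). The task \emph{claims} period $t$ if its plan is to be answered in that period should its human be available. A family of local policies, one per task, is \emph{balanced} if
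\begin{equation}\label{eq:balanced}
\sum_i\Pr(i\text{ claims period }t)\le1\qquad\text{for all }t\ge1.
\end{equation}

Number the tasks so that $w_1\ge\dots\ge w_n$. The \emph{Virtual-Human Policy} runs a virtual copy of each task under its local policy. The \emph{backlog} at the start of a period consists of the tasks whose copies have been answered but which have not been answered in reality. Each period proceeds as follows.
\begin{enumerate}
\item Every copy draws its plan, and the real task submits its question when the copy does. The claimant with the smallest index, if there is one, is the \emph{lead}.
\item The lead's virtual human is available exactly when the real human is. Each other virtual human is available according to a fresh independent coin of bias $a$.
\item Every agent takes the action of its copy, and the copy receives the real search outcome.
\item An available real human answers the task of smallest index among the backlog and the lead.
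\end{enumerate}

\begin{theorem}[Factor two in the full model]\label{thm:two}
For every instance:
\begin{enumerate}[label=(\roman*)]
\item A balanced family of total expected cost at most $V^*$ can be computed from one linear program, in time polynomial in the input length, $\max_ib_i$, $\max_iM_i$, and $1/a$.
\item For any balanced family, the Virtual-Human Policy costs at most twice the family's total expected cost. With the family from \textup{(i)}, it costs at most $2V^*$.
\end{enumerate}
\end{theorem}

The real tasks pay exactly the search costs and fees of their copies, so the only loss is time spent in the backlog. The backlog grows only when several copies claim the same period. Condition~\eqref{eq:balanced} lets us charge the resulting delay to the time that the copies themselves spend unresolved. Appendix~\ref{app:two} proves the theorem.

\section{Coordinating almost optimally: the Screen-and-Book Policy}\label{sec:scheme}

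To go from $2$ to $1+\eps$, we distinguish tasks by their weights. For a task of small weight, waiting a few extra turns for the human is negligible, and a linear program is accurate enough. For a task of large weight, a single turn can matter. We develop tools for both cases and then combine them.

Throughout, $1/\eps\ge2$ is an integer, and $O(\cdot)$ hides absolute constants. Consider the grid formed by $0$ and the integers $\lfloor(1+\eps)^r\rfloor$, $r\ge0$, and let $t^-$ be the predecessor of a grid point $t>0$. Let $\mathcal G$ be this grid up to its first point $T$ with $T\ge\bar M$ and $T-T^-\ge n/a$. Its size is polynomial in the input length and $1/\eps$. Every integer $k\in[0,T]$ rounds up to a grid point of size at most $(1+\eps)k$.

\subsection{Booking times with the human}

For a set $I$ of tasks, we let $y_{ikt}\ge0$ be the probability that task $i$ takes search budget $k$ and books time $t$, where $k,t\in\mathcal G$, $k\le t$, and $t\ge1$. Write $u_{it}=\sum_k\Lambda_i(k)y_{ikt}$. Define $\LP(I)$ as the minimum of $\sum_{i\in I}v_i$ subject to
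\begin{equation}\label{eq:LP}
\begin{gathered}
\sum_{k,t}y_{ikt}=1,\qquad v_i\ge\sum_{k,t}F_i(k,t)y_{ikt},\qquad v_i\ge\frac{w_i}a\sum_tu_{it}\qquad(i\in I),\\
\sum_{i\in I}u_{it}\le a(t-t^-)\qquad(t\in\mathcal G,\ t\ge1).
\end{gathered}
\end{equation}
A feasible solution remains feasible when restricted to a subset of $I$.

Given a feasible solution, the \emph{booking policy} draws $(k,t)$ independently for each task. The agent searches until it succeeds or has failed $k$ times, and then does its work. If the task is still unresolved, it joins a first-come, first-served queue at the end of period $t$ and submits its question in period $t+1$. For $I'\subseteq I$, put
\[
v(I')=\sum_{i\in I'}v_i,\qquad X(I')=\frac1a\sum_{i\in I'}w_i\sum_tu_{it}.
\]
Here $X(I')$ is the expected cost of making every question from $I'$ wait one extra turn.

\begin{proposition}[Booking]\label{prop:book}
We have $\LP(I)\le(1+\eps)V_I$. Every feasible solution has the following properties.
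\begin{enumerate}[label=(\roman*)]
\item Suppose that the tasks outside $I$ follow a policy that ignores $I$ and uses $Z$ answers, and that the queue is served in every available period they leave unused. Then the expected cost of the tasks in $I$ is at most
\[
(1+\eps)v(I)+(2+\E Z)X(I)+6\sqrt{X(I)v(I)}.
\]
\item If all weights in $I'\subseteq I$ are at most $\theta$, then $X(I')\le\sqrt{2\theta v(I')/a}$.
\end{enumerate}
\end{proposition}

Proposition~\ref{prop:book} shows that booking is nearly optimal when the weights are small. It also estimates the optimum. Let $\bar V=\LP(\{1,\ldots,n\})$. Since $X(I)\le v(I)$, part~(i) with $Z=0$ gives
\begin{equation}\label{eq:estimate}
\bar V/2\le V^*\le10\bar V.
\end{equation}
The proof is in Appendix~\ref{app:book}.

\subsection{Screening urgent tasks}

There may be arbitrarily many tasks of large weight, because such a task is inexpensive if its search is quick and reliable. Our key step is to carry out these searches first. For a set $H$ of tasks, define
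\[
\lambda_i=\frac{\eps w_i}a,\qquad m_i=\min\{k\ge0:q_i(k)\lambda_i<c_i+w_i\}.
\]
The first $m_i$ searches would be worthwhile even if success saved only an $\eps$ fraction of one wait for the human. In a \emph{screening of length $\tau$}, agent $i$ searches until it succeeds or has failed $\min\{m_i,\tau\}$ times, and no questions are submitted. A successful agent goes on to finish its work. The other tasks are the \emph{survivors}, and they wait until period $\tau$ ends.

\begin{proposition}[Screening]\label{prop:screen}
For every set $H$, one can choose a length $\tau\ge0$ from $1/\eps$ explicit candidates with the following properties. Let $S$ be the set of survivors and $V'_S$ their optimal remaining cost after screening. Let $K_0$ be the total cost of the other tasks in $H$ plus the survivors' cost during screening. Then
\[
\E[K_0+V'_S]\le(1+7\eps)V_H,\qquad
\E\sum_{i\in S}\frac{w_i}a\le\frac{6\cdot2^{1/\eps}}\eps\,V_H.
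\]
\end{proposition}

The first inequality says that the agents lose almost nothing by starting without any coordination. The second implies that few tasks survive if every $w_i/a$ is at least a fixed fraction of $V_H$. Appendix~\ref{app:screen} specifies $\tau$ and proves both.

\subsection{Coordinating the survivors}

We first describe a simple rule for a task whose question will be answered within $\ell$ available periods. The \emph{fixed-budget rule with parameter $\ell$} chooses $k\in\mathcal G$ to minimize $F_i(k,0)+\Lambda_i(k)w_i\ell/a$. The agent searches at most $k$ times and then works. If the task is still unresolved, it submits its question in period $k+1$.

\begin{lemma}[Fixed budgets]\label{lem:fixed}
Suppose the question, if submitted, is answered by the $\ell$th available period after period $k$. Then the expected cost of task $i$ under this rule is at most
\[
\Bigl(1+\eps+\frac{\ell w_i}{\max\{w_i,af_i\}}\Bigr)V_i.
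\]
\end{lemma}

The rule is nearly optimal for a task with large fees, and it is a safe fallback in the rare event that many tasks survive. For the remaining case we use dynamic programming. Even a single task may have exponentially many states in the input length, so we first compress its work and its failure count.

\begin{proposition}[Few tasks]\label{prop:few}
Let $\ell\ge1$ and $\delta\in(0,1)$. For any set $S$ of at most $\ell$ tasks, a policy of expected cost at most
\[
(1+2\eps)V_S+\delta\sum_{i\in S}\frac{w_i}a
\]
can be obtained from fixed-budget rules and one dynamic program with $(\ell/(\eps\delta))^{O(\ell)}$ states and plans.
\end{proposition}

The size of this program does not depend on $b_i$, $M_i$, or $a$. Its additive error is the quantity that Proposition~\ref{prop:screen} controls. Appendix~\ref{app:few} proves the lemma and the proposition.

\subsection{Screen-and-Book Policy}

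Algorithm~\ref{alg:sbp} assembles these parts into the Screen-and-Book Policy (SBP). Its constants depend only on $\eps$:
\begin{equation}\label{eq:constants}
R=\eps^{-2},\qquad \nu=60\cdot2^{1/\eps}\eps^{-2R-1},\qquad \ell_0=8\nu^2/\eps,\qquad \delta_0=\eps^22^{-1/\eps}.
\end{equation}

\begin{algorithm}[htb]
\caption{Screen-and-Book Policy (SBP)}\label{alg:sbp}
\begin{algorithmic}[1]
\State Compute $\bar V$. For $r=1,\ldots,R+1$, set $\theta_r=\eps^{2r}a\bar V$ and $I_r=\{i:w_i\le\theta_r\}$.
\State Choose $r\le R$ with $\LP(I_r)-\LP(I_{r+1})\le\eps^2\bar V$. Call the tasks in $I_r$ \emph{light} and the others \emph{heavy}.
\State Screen the heavy tasks as in Proposition~\ref{prop:screen}, and let $S$ be the survivors.
\State If $|S|\le\ell_0$, control $S$ by Proposition~\ref{prop:few} with parameters $\ell_0$ and $\delta_0$. Otherwise, give each survivor the fixed-budget rule with parameter $|S|$, and answer one of their questions whenever possible.
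\State Meanwhile, from period~1 on, run the booking policy on an optimal solution of $\LP(I_r)$. Serve its queue in every available period that the heavy tasks leave unused.
\end{algorithmic}
\end{algorithm}

The index in step~2 exists because $\LP(I_r)$ is nonincreasing in $r$ and lies in $[0,\bar V]$.

\subsection{Performance guarantee}

\begin{theorem}[Approximation scheme for the full model]\label{thm:main}
On every instance,
\[
J^{\rm SBP}\le\bigl(1+O(\eps)\bigr)V^*.
\]
SBP can be implemented so that its preprocessing and its one dynamic program take time $f(\eps)$ times a fixed polynomial in the input length, where $\log\log f(\eps)=O(\eps^{-2}\log(1/\eps))$. Executing period $t$ takes expected time $f(\eps)$ times a fixed polynomial in the input length and $\log t$.
\end{theorem}

Rescaling $\eps$ gives the factor $1+\eps$. Compared with Theorem~3 of \citet{wang}, the guarantee needs neither the absence of useful search nor a residual condition. It also improves on their factor of two in the regime where no search can succeed.

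The remaining issue in the proof is that the heavy tasks delay the light ones. Step~2 places the boundary where the tasks just below it contribute little to the cost. This makes $X(I_r)\,\E Z$, the price of giving priority to the heavy tasks, an $O(\eps)$ fraction of the optimum. Appendix~\ref{app:main} proves the cost bound, and Appendix~\ref{app:precision} treats finite precision and running time.

\section{Conclusion}\label{sec:conclusion}

We studied how well agents that can search, work, or ask can share one human in the model of \citet{wang}. Pairwise prices can misjudge congestion by an unbounded factor. A policy based on expected capacity is always within a factor of two. For any fixed accuracy, the optimum can be approached in polynomial time, because joint adaptive control is needed only for a bounded number of urgent tasks whose first searches have failed.

The results have limitations. The constants in~\eqref{eq:constants} make SBP a statement about approximability and not a practical method. The Virtual-Human Policy is simpler, but we have not tested it numerically. Proposition~\ref{prop:pcp} concerns the worst case and is consistent with the good performance reported for PCP on small portfolios. We do not know whether the running time can be made polynomial in $1/\eps$, or whether the guarantees extend to availability that is correlated over time.

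\appendix
\numberwithin{equation}{section}
\section{Proofs}

The proofs follow the order of the main text.

\subsection{Proof of Lemma~\ref{lem:budget}}\label{app:budget}

Run the policy with $\sigma_i$ replaced by $\infty$, keeping the availabilities and all other $\sigma_j$. Since $\Pr(\sigma_i=\infty)>0$ and the expected cost is finite, task $i$ is almost surely answered in this run. Let $t_i$ be the period of that answer and $k_i$ the number of searches of the task. These variables do not depend on $\sigma_i$, and (F1) gives $k_i\le M_i$ and $k_i<t_i$. The true run agrees with this one until a search of task $i$ succeeds, which happens exactly when $\sigma_i\le k_i$. This proves the representation and the formula for $u_i$.

Searching and working use different periods, so $C_i\ge b_i+\min\{\sigma_i,k_i\}$. If the task is answered, it also has $C_i\ge t_i$ and pays $f_i$. Comparison with~\eqref{eq:F} gives $J_i\ge\E F_i(k_i,t_i)\ge u_if_i$. Finally, the event $\{C_i\ge t\}$ is independent of $A_t$, so
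\[
u_i\le\sum_t\Pr(C_i\ge t,\ A_t=1)=a\,\E C_i\le aJ_i/w_i.\tag*{\qed}
\]

\subsection{Proof of Proposition~\ref{prop:pcp}}\label{app:pcp}

Give every task $\alpha_i=1/2$ and $p_i=1-1/n$, so that $q_i(0)\in[1/4,1/2]$. Let $m^2$ \emph{cheap} tasks have $c_i=2$, and let $m$ \emph{expensive} tasks have $c_i=m^2/8\ge2$. Since $B_{\max}=n^2$, every cap $M_i$ is positive.

\paragraph{The cost of PCP}
A single unresolved task has value $1$. Two unresolved tasks have value $3$, because answering them in turn costs $3$, no run without a search costs less, and any run with a search costs at least $4$. These values do not depend on failures or pending questions. Hence $\widehat V=j(j+1)/2$ whenever $j$ tasks are unresolved.

Suppose a candidate plan for period~1 neither answers nor searches some expensive task $i$. Let $j$ be the number of other tasks that are unresolved after the period. At most one of them is answered, and each of the rest remains unresolved with probability at least $1/2$. Thus $\E[j+1]\ge n/2$. Adding a search of $i$ gives another candidate plan and changes the objective by
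\[
c_i-q_i(0)\E[j+1]\le m^2/8-n/8<0.
\]
Every minimizer therefore searches at least $m-1$ expensive tasks, and $J^{\rm PCP}\ge(m-1)m^2/8$.

\paragraph{The optimal cost}
Let the expensive tasks ask at once. Let each cheap task search up to $k=\lceil\log_2n\rceil$ times and ask if all searches fail. Answer a question whenever one is pending. A cheap task has $L_i(k)\le2+k/n\le3$, so its searching periods cost at most $9$ in expectation. It asks with probability $\Lambda_i(k)\le2/n$. The number $Y$ of cheap tasks that ask thus satisfies $\E Y\le2$ and $\E Y^2\le6$. Each question is answered within $m+Y$ periods, so for $m\ge6$,
\[
V^*\le9m^2+\E(m+Y)^2\le10m^2+4m+6\le11m^2.\tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:two}}\label{app:two}

\paragraph{Part (i)}
Let $\pi^*$ be an optimal policy as in (F1). We first show that it changes the state in every available period until all tasks are complete. Any submission, answer, search, or unit of work changes the state. Suppose that the plan at some reachable unfinished state does none of these when the human is available. Then $a<1$, since the cost is finite. Let $\omega>0$ be the delay cost per period, and let $Y$ be the expected search cost plus continuation value when the human is unavailable. The value $V$ of the state satisfies $V=\omega+aV+(1-a)Y$, so $V>\omega+Y$. But taking the actions of the unavailable case in both cases costs $\omega+Y$, a contradiction.

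The state changes at most $D=\sum_i(b_i+M_i+2)$ times. Hence $\pi^*$ finishes in expected time at most $D/a$. With $T_0=\lceil nD/a\rceil$, Markov's inequality shows that the expected number of tasks unresolved after period $T_0$ is at most one.

The state $s$ of a single task consists of its remaining work, its failure count, and whether it is unsubmitted, pending, or resolved. Completed states are absorbing and free. A single-task plan $d$ specifies submission, claiming, and the agent's action in each availability outcome. Let $g_i(s,d)$ be its expected cost, $P_i(\cdot\mid s,d)$ its transition law, and $V_i(s)$ the single-task optimal value. Introduce variables $z_{it}(s,d)\ge0$ for $t\le T_0$ and $\mu_{it}(s)$ for $t\le T_0+1$, with $\mu_{i1}$ the point mass at the initial state. Minimize
\[
\sum_i\sum_{t\le T_0}\sum_{s,d}g_i(s,d)z_{it}(s,d)+\sum_i\sum_sV_i(s)\mu_{i,T_0+1}(s)
\]
subject to the following constraints, for all $t\le T_0$:
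\begin{gather*}
\sum_dz_{it}(s,d)=\mu_{it}(s),\qquad \mu_{i,t+1}(s')=\sum_{s,d}z_{it}(s,d)P_i(s'\mid s,d),\\
\sum_i\sum_s\sum_{d\text{ claims}}z_{it}(s,d)\le1,\qquad
\sum_i\sum_{s\text{ unresolved}}\mu_{i,T_0+1}(s)\le1.
\end{gather*}
Under $\pi^*$, the law of a task's next state depends only on its own state and its part of the plan, and at most one task claims each period. The marginal probabilities under $\pi^*$ are therefore feasible. By (F2), applied after period $T_0$, their objective value is at most $V^*$.

Given an optimal solution, let task $i$ choose $d$ in state $s$ and period $t\le T_0$ with probability $z_{it}(s,d)/\mu_{it}(s)$, and let it follow its single-task optimum afterwards. By induction, its state in period $t\le T_0+1$ has law $\mu_{it}$, so the total cost of the family equals the objective value. The claim constraints give~\eqref{eq:balanced} for $t\le T_0$. The last constraint gives it for $t>T_0$, because only unresolved tasks claim. Each task has at most $3(b_i+1)(M_i+1)$ states and $O(1)$ plans per state, which gives the running time.

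\paragraph{Part (ii)}
Given the past and the current plans, the $n$ virtual availabilities are independent coins of bias $a$, whichever task is the lead. Hence the copies evolve independently, each with the law of its local policy. We may assume that the family has finite cost.

Let $R_i$ and $\rho_i\ge R_i$ be the periods in which the copy and the real task are resolved. They pay the same search costs and fees and finish their work together. The real cost therefore exceeds the virtual cost by at most $\sum_iw_i(\rho_i-R_i)$.

Fix $j$ and consider only the tasks $1,\ldots,j$. At the start of period $t$, let $B_t$ count those in the backlog and $N_t$ those whose copies are unresolved. Let $G_t$ count those that claim period $t$, and let $Y_t$ count those, other than the lead, whose copies are answered in it. If $G_t\ge1$, the lead is among these tasks. Given the past and the plans, $Y_t$ thus has mean $a(G_t-1)^+$.

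Consider the potential $\Phi=BN+B(B+1)/2$, and process the events of period $t$ in the following order.
\begin{itemize}
\item Suppose $A_t=1$. If $G_t\ge1$, the lead's copy is answered and so is one of the real tasks $1,\ldots,j$. Then $B$ is unchanged and $N$ falls by one. If $G_t=0$ and $B_t\ge1$, the priority rule makes $B$ fall by one. In every case, $\Phi$ falls by at least $B_t$.
\item Each of the other $Y_t$ virtual answers replaces $(B,N)$ by $(B+1,N-1)$. This raises $\Phi$ by the current value of $N$, which is at most $N_t$.
\item Successful searches lower $N$ and do not raise $\Phi$.
\end{itemize}
Thus $\Phi_{t+1}-\Phi_t\le Y_tN_t-A_tB_t$. Since $\Phi_1=0$ and $\Phi\ge0$, summing, taking expectations, and dividing by $a$ gives
\[
\sum_t\E B_t\le\sum_t\E\bigl[(G_t-1)^+N_t\bigr].
\]
Let $G_t^{-i}$ be the count $G_t$ without task $i$. Then $(G_t-1)^+\le G_t^{-i}$, the variable $G_t^{-i}$ is independent of copy $i$, and $\E G_t^{-i}\le1$ by~\eqref{eq:balanced}. Hence
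\[
\E\bigl[(G_t-1)^+N_t\bigr]\le\sum_{i\le j}\Pr(R_i\ge t)\,\E G_t^{-i}\le\sum_{i\le j}\Pr(R_i\ge t).
\]
Since $\sum_tB_t=\sum_{i\le j}(\rho_i-R_i)$, we obtain $\sum_{i\le j}\E(\rho_i-R_i)\le\sum_{i\le j}\E R_i$. Multiply by $w_j-w_{j+1}\ge0$, with $w_{n+1}=0$, and sum over $j$. The expected extra cost is at most $\sum_iw_i\E R_i$, which is at most the cost of the family.\qed

\subsection{Proof of Proposition~\ref{prop:book}}\label{app:book}

We use two elementary inequalities here and below. First,
\begin{equation}\label{eq:round}
F_i(k',t')\le(1+\eps)F_i(k,t)\qquad\text{if }k\le k'\le(1+\eps)k\text{ and }t'\le(1+\eps)t.
\end{equation}
This holds inside the expectation in~\eqref{eq:F}, in each of the cases $\sigma_i\le k$, $k<\sigma_i\le k'$, and $\sigma_i>k'$. Second, if $\mu_t\ge0$ and $\sum_{s\le t}\mu_s\le\gamma t$ for all $t\ge1$, then
\begin{equation}\label{eq:square}
\Bigl(\sum_t\mu_t\Bigr)^2\le2\sum_t\mu_t\sum_{s\le t}\mu_s\le2\gamma\sum_tt\mu_t.
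\end{equation}

\paragraph{The relaxation}
Take $(k_i,t_i)$ from Lemma~\ref{lem:budget}, and round $k_i$ and $\min\{t_i,T\}$ up to the grid. Let $(y_{ikt})_{k,t}$ be the law of the rounded pair, and set $v_i=(1+\eps)J_i$. The constraints on $v_i$ follow from Lemma~\ref{lem:budget}, from~\eqref{eq:round}, and from the monotonicity of $\Lambda_i$. For $t<T$, $u_{it}$ is at most the probability that the optimal policy answers $i$ in $(t^-,t]$. These probabilities sum to at most $a(t-t^-)$. For $t=T$, we have $\sum_iu_{iT}\le n\le a(T-T^-)$. Thus $\LP(I)\le(1+\eps)V_I$.

\paragraph{Part (i)}
Condition on the event that task $i$ draws $(k,t)$ and has $\sigma_i>k$. This does not affect the joint law of the availabilities, of $Z$, and of the other tasks' arrivals to the queue. Let $\rho>t$ be the period in which $i$ is answered. Write $A[s,t]=\sum_{r=s}^tA_r$, and let $Q[s,t]$ count the other tasks that join the queue at the end of one of the periods $s,\ldots,t$.

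Let $s\le t$ be the last period up to $t$ that starts with an empty queue. Every available period in $[s+1,\rho]$ answers a task outside $I$, task $i$, or a task counted in $Q[s,t]$. Therefore
\begin{equation}\label{eq:queue}
A[t+1,\rho]\le Z+1+\max_{1\le s\le t}\bigl(Q[s,t]-A[s+1,t]\bigr).
\end{equation}

Now fix any $s\le t$, and let $g$ be the first grid point at or above $s$. Since $g\le(1+\eps)(g^-+1)$, we have $g^-\ge s-1-\eps t$. The capacity constraints give
\begin{equation}\label{eq:drift}
\E Q[s,t]-\E A[s+1,t]\le a(t-g^-)-a(t-s)\le1+\eps at.
\end{equation}
It remains to bound the fluctuations. Doob's $L^2$ inequality gives $\E\max_s|A[s+1,t]-\E A[s+1,t]|\le2\sqrt{at}$. Arrivals are independent across tasks, so symmetrization with independent uniform signs $\chi_j$ gives
\[
\E\max_s\bigl|Q[s,t]-\E Q[s,t]\bigr|
\le2\,\E\max_s\Bigl|\sum_{j\ne i}\chi_j\ind{j\text{ joins in }[s,t]}\Bigr|
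\le4\,\E\sqrt{Q[1,t]}\le4\sqrt{at}.
\]
The middle step is again Doob's inequality: given the arrivals, the signed sums are partial sums of $Q[1,t]$ independent signs.

The event $\{\rho\ge r\}$ is independent of $A_r$, so $\E A[t+1,\rho]=a\,\E(\rho-t)$. With~\eqref{eq:queue}, this yields
\[
\E(\rho-t)\le\frac{2+\E Z}a+\eps t+6\sqrt{t/a}.
\]
Task $i$ completes in period $\max\{b_i+k,\rho\}$, which is at most $\rho-t$ periods later than~\eqref{eq:F} assumes. Multiply the last display by $w_iu_{it}$, sum over $i$ and $t$, and apply the Cauchy--Schwarz inequality. The expected cost is at most
\[
v(I)+(2+\E Z)X(I)+\eps D+6\sqrt{X(I)D},\qquad D=\sum_{i\in I}\sum_tw_itu_{it}.
\]
Since $F_i(k,t)\ge\Lambda_i(k)w_it$, we have $\sum_tw_itu_{it}\le v_i$ for each $i$. Hence $D\le v(I)$, which proves~(i).

\paragraph{Part (ii)}
Apply~\eqref{eq:square} to $\mu_t=\sum_{i\in I'}w_iu_{it}$, with $\mu_t=0$ off the grid and $\gamma=a\theta$. This gives $(aX(I'))^2\le2a\theta v(I')$.\qed

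\subsection{Proof of Proposition~\ref{prop:screen}}\label{app:screen}

Fix an optimal policy $\pi$ for $H$, with $k_i$, $u_i$, and $J_i$ as in Lemma~\ref{lem:budget}. That lemma gives $\lambda_iu_i\le\eps J_i$. All sums over $i$ below run over $H$.

\paragraph{Choosing the length}
The function $k\mapsto(c_i+w_i)L_i(k)+\lambda_i\Lambda_i(k)$ has increments $\Lambda_i(k)[c_i+w_i-\lambda_iq_i(k)]$, so it is minimized at $m_i$. Comparing $m_i$ with the random budget $k_i$ gives
\begin{equation}\label{eq:stop}
\sum_i\bigl[(c_i+w_i)L_i(m_i)+\lambda_i\Lambda_i(m_i)\bigr]\le\sum_i(J_i+\lambda_iu_i)\le2V_H.
\end{equation}
For real $y>0$, define
\[
W(y)=\sum_iw_i\Lambda_i(\min\{m_i,\lfloor y\rfloor\}),\qquad
g(y)=\sum_iw_i\Pr(\min\{\sigma_i,m_i\}>y).
\]
Thus $W(y)$ is the expected weight that survives a screening of length $\lfloor y\rfloor$. By~\eqref{eq:stop},
\[
W(y)\le\sum_iw_i\Lambda_i(m_i)+g(y)\le\frac{2aV_H}\eps+g(y),\qquad
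\int_0^\infty g(y)\,dy=\sum_iw_iL_i(m_i)\le2V_H.
\]
Consider the candidates $y_j=2^{-j}\eps^2/a$ for $0\le j<1/\eps$. The intervals $(y_j/2,y_j]$ are disjoint and $g$ is nonincreasing, so $\sum_jy_jg(y_j)\le4V_H$. Some candidate therefore has $y_jg(y_j)\le4\eps V_H$, and hence $y_jW(y_j)\le6\eps V_H$. Let $y$ be a candidate that minimizes $yW(y)$, and set $\tau=\lfloor y\rfloor$. Then
\begin{equation}\label{eq:tau}
\tau W(y)\le6\eps V_H,\qquad \frac{W(y)}a\le\frac{6\eps V_H}{ay}\le\frac{6\cdot2^{1/\eps}}\eps V_H.
\end{equation}
The second bound is the second claim of the proposition.

\paragraph{The cost of screening}
After screening, replay $\pi$ from its initial state, using the same variables $\sigma_i$ and the availabilities $A_{\tau+1},A_{\tau+2},\ldots$. A task that did not survive has a known $\sigma_i$ and is only simulated, and the human idles when the replay answers it. A survivor takes the actions of the replay, except that it waits instead of repeating a search already made during screening. Given the outcome of screening, this is a feasible policy for the survivors, so its conditional expected cost is at least $V'_S$. The replay itself has the law of a run of $\pi$ and has expected cost $V_H$.

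Let $k_i$ now denote the budget in the replay, and put $e_i=(\min\{\sigma_i,m_i\}-k_i)^+$. A task that did not survive has $\sigma_i\le\min\{\sigma_i,k_i\}+e_i$. Its real cost $w_ib_i+(c_i+w_i)\sigma_i$ thus exceeds its cost in the replay by at most $(c_i+w_i)e_i$. A survivor makes at most $e_i$ more searches than in the replay, pays the same fees, and completes $\tau$ periods later. Hence
\[
\E[K_0+V'_S]\le V_H+\sum_i(c_i+w_i)\E e_i+\tau W(y).
\]
By the independence of $k_i$ and $\sigma_i$ and the definition of $m_i$,
\[
(c_i+w_i)\E[e_i\mid k_i]=\sum_{k_i\le j<m_i}(c_i+w_i)\Lambda_i(j)\le\lambda_i\sum_{j\ge k_i}q_i(j)\Lambda_i(j)\le\lambda_i\Lambda_i(k_i).
\]
Therefore $\sum_i(c_i+w_i)\E e_i\le\sum_i\lambda_iu_i\le\eps V_H$. Together with~\eqref{eq:tau}, this proves the first claim.\qed

\subsection{Proofs of Lemma~\ref{lem:fixed} and Proposition~\ref{prop:few}}\label{app:few}

\begin{proof}[Proof of Lemma~\ref{lem:fixed}]
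The expected wait for an answer is at most $\ell/a$, so the cost of the rule is at most the objective that it minimizes. Apply Lemma~\ref{lem:budget} to $I=\{i\}$ and round $k_i$ up to the grid. By~\eqref{eq:round}, the expected objective at this random grid point is at most $(1+\eps)V_i+u_iw_i\ell/a$. The claim follows from $u_i\le V_i/\max\{f_i,w_i/a\}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:few}]
\emph{Step 1: large fees.} Give each task with $f_i\ge\ell w_i/(\eps a)$ the fixed-budget rule with parameter $\ell$. Answer these tasks in every available period that the other tasks of $S$ leave unused. While such a question is pending, every available period answers a task of $S$, so Lemma~\ref{lem:fixed} bounds the task's cost by $(1+2\eps)V_i$. By (F2), it suffices to prove the proposition for the set $I$ of remaining tasks, which have $f_i<\ell w_i/(\eps a)$.

\medskip\noindent\emph{Step 2: a compressed model.} Fix $\xi\in(0,\eps]$. We replace each task of $I$ by a compressed task with the same cost parameters, and we drop the task index.

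Let $g=\lceil\xi^{-2}\rceil$. If $b\le g$, keep the work as it is. Otherwise, replace it by $g$ stages, where each period of work finishes the current stage with probability $g/b$. The number $\hat b$ of work periods needed has mean $b$ and variance at most $b^2/g$. In both cases,
\begin{equation}\label{eq:work}
\E|\hat b-b|\le\xi b.
\end{equation}

Let $h=\max\{1,\lfloor\xi^2/\alpha\rfloor\}$ and $K=1/(\alpha\xi)$. Then $\xi^2/2\le\alpha h\le1$ and $\alpha(h-1)\le\xi^2$. Replace the failure count by a counter that starts at zero and, after each failure, increases by $h$ with probability $1/h$. At counter value $k<K$, a search succeeds with probability $\hat q(k)$, which may be any probability within $\alpha\xi^2$ of $q(k)$. For $k\ge K$, set $\hat q(k)=0$ and merge these values into one state.

A compressed task has $O(\xi^{-2})$ work states and $O(\xi^{-3})$ counter states. The compressed portfolio thus has $\xi^{-O(\ell)}$ states and plans. Every unfinished period has positive cost, and every change of state advances the work, a counter, or the status of a requirement. An optimal stationary policy is therefore found by backward induction after eliminating self-loops.

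\medskip\noindent\emph{Step 3: coupling the searches.} Draw the counter's coins in advance, and let $\hat k_j$ be its value after $j$ failures, without merging. It has mean $j$ and variance $j(h-1)$. Take independent uniform variables $U_0,U_1,\ldots$ on $[0,1]$. Search $j+1$ succeeds in the original model if $U_j<q(j)$, and in the compressed model if $U_j<\hat q(\hat k_j)$. Let $\hat\sigma$ be the index of the first compressed success. A first disagreement at search $j+1$ requires $\sigma>j$, so
\begin{align}
\Pr(\sigma\ne\hat\sigma)&\le\sum_{j\ge0}\Lambda(j)\,\E|q(j)-\hat q(\hat k_j)|\notag\\
&\le\sum_j\Lambda(j)\,\E|q(j)-q(\hat k_j)|+\alpha\xi^2\sum_j\Pr(\hat k_j<K)+\sum_j\Lambda(j)q(j)\Pr(\hat k_j\ge K).\label{eq:mismatch}
\end{align}
The second term equals $\alpha\xi^2h\lceil K/h\rceil\le2\xi$. By Markov's inequality, the third is at most $\sum_j\Pr(\sigma=j+1)\,j/K\le1/(\alpha K)=\xi$.

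The first term vanishes if $h=1$. Otherwise, put $\beta=1-\alpha$. The formula for $q$ gives
\[
\Lambda(j)|q(j)-q(k)|=\frac{\alpha p(1-p)}{\Lambda(k)}|\beta^j-\beta^k|\le\alpha|\beta^j-\beta^k|\le\alpha^2|j-k|(\beta^j+\beta^k).
\]
Since $\alpha h\le1$, we have $1-\beta^h\ge\alpha h/2$, and hence
\[
\E\beta^{2\hat k_j}\le\E\beta^{\hat k_j}=\Bigl(1-\frac{1-\beta^h}h\Bigr)^j\le e^{-\alpha j/2}.
\]
By the Cauchy--Schwarz inequality, the first term in~\eqref{eq:mismatch} is at most
\[
\sum_j2\alpha^2\sqrt{j(h-1)}\,e^{-\alpha j/4}\le2\xi\alpha\sum_j\sqrt{\alpha j}\,e^{-\alpha j/4}=O(\xi)\,\alpha\sum_je^{-\alpha j/8}=O(\xi).
\]
Thus the search outcomes of all tasks agree in the two models, except with probability $O(\ell\xi)$.

\medskip\noindent\emph{Step 4: transferring policies.} A controller in either model can simulate the other model online under this coupling, with the same availabilities. After each search, it draws $U_j$ conditionally on the outcome it has observed. When it simulates the compressed model, it also tosses the stage and counter coins.

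Given a policy for the simulated model, the controller copies its actions. An agent waits if told to do work that it has already finished, and it does any leftover work once its simulated task is complete. After the first period in which a search has different outcomes in the two models, the controller stops copying. It then submits all remaining questions, lets every agent work, and answers a question whenever possible.

Compare this run with the simulated run, continued to its end. A task's own remaining work always exceeds its simulated remaining work by at most $|\hat b_i-b_i|$. Its completion is therefore delayed by at most $|\hat b_i-b_i|$ plus, after a disagreement, the time until $\ell$ further available periods have occurred. That time has conditional mean $\ell/a$. Extra fees arise only after a disagreement and are at most $f_i$. By~\eqref{eq:work} and Step~3, the transfer adds expected cost at most
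\[
\xi\sum_{i\in I}w_ib_i+O(\ell\xi)\sum_{i\in I}\Bigl(f_i+\frac{\ell w_i}a\Bigr)\le\xi V_I+O\Bigl(\frac{\ell^2\xi}\eps\Bigr)\sum_{i\in I}\frac{w_i}a=:\Delta.
\]
Transferring an optimal original policy shows that the compressed optimum is at most $V_I+\Delta$. Transferring an optimal compressed policy back gives an original policy of cost at most $V_I+2\Delta$. Taking $\xi=\eps\delta/(C\ell^2)$ for a large absolute constant $C$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: the cost}\label{app:main}

Let $r$ be the index chosen by SBP, and write $\theta=\theta_r$, $I=I_r$, and $H=\{1,\ldots,n\}\setminus I$.

\paragraph{Heavy tasks}
These tasks are not affected by the light ones. By~\eqref{eq:estimate}, each has weight above $\theta\ge\eps^{2R}aV^*/10$. Proposition~\ref{prop:screen} and $V_H\le V^*$ therefore give $\E|S|\le\nu$. Tasks survive independently, so $\E|S|^2\le\nu+\nu^2\le2\nu^2$.

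If $|S|\le\ell_0$, the survivors' expected remaining cost is at most $(1+2\eps)V'_S+\delta_0\sum_{i\in S}w_i/a$ by Proposition~\ref{prop:few}. By Proposition~\ref{prop:screen}, the last term has expectation at most $6\eps V_H$.

If $|S|>\ell_0$, Lemma~\ref{lem:fixed} bounds their expected remaining cost by $(2+|S|)\sum_{i\in S}V'_i$. Here $V'_i$ is the single-task value of $i$ as a survivor, which is not random. Let $N_i=|S\setminus\{i\}|$. This variable is independent of $\{i\in S\}$, and $3+N_i\le4N_i^2/\ell_0$ when $N_i\ge\ell_0$. The contribution of this case is thus at most
\[
\sum_{i\in H}\Pr(i\in S)\,V'_i\,\E\bigl[(3+N_i)\ind{N_i\ge\ell_0}\bigr]\le\frac{8\nu^2}{\ell_0}\,\E\sum_{i\in S}V'_i\le\eps\,\E V'_S,
\]
where the last step uses (F2). The expected cost $J_H$ of the heavy tasks therefore satisfies
\begin{equation}\label{eq:heavy}
J_H\le(1+3\eps)\E[K_0+V'_S]+6\eps V_H\le\bigl(1+O(\eps)\bigr)V_H.
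\end{equation}

Let $Z$ be the number of answers to heavy tasks, and let $\mu_t\le a$ be the probability of such an answer in period $t$. Then $J_H\ge\theta\sum_tt\mu_t$, and~\eqref{eq:square} gives
\begin{equation}\label{eq:Z}
\E Z\le\sqrt{2aJ_H/\theta}.
\end{equation}

\paragraph{Light tasks}
Consider the optimal solution of $\LP(I)$ used by SBP. Its restriction to $I_{r+1}$ is feasible, so
\[
v(I\setminus I_{r+1})\le\LP(I_r)-\LP(I_{r+1})\le\eps^2\bar V,\qquad v(I_{r+1})\le v(I)\le\bar V.
\]
The weights in these two sets are at most $\theta$ and $\eps^2\theta$, respectively. Applying Proposition~\ref{prop:book}(ii) to each, and using $\theta\le\eps^2a\bar V$, gives
\[
X(I)\le2\sqrt{2\eps^2\theta\bar V/a}\le3\eps\sqrt{\theta\bar V/a}\le3\eps^2\bar V.
\]
Together with~\eqref{eq:Z}, this yields $X(I)\,\E Z\le3\eps\sqrt{2\bar VJ_H}$. By Proposition~\ref{prop:book}, the expected cost of the light tasks is at most
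\[
(1+\eps)^2V_I+6\eps^2\bar V+3\eps\sqrt{2\bar VJ_H}+6\sqrt3\,\eps\bar V\le V_I+O(\eps)V^*,
\]
because $\bar V\le2V^*$ and $J_H=O(V^*)$. Adding~\eqref{eq:heavy} and using $V_I+V_H\le V^*$ proves the cost bound.\qed

\subsection{Proof of Theorem~\ref{thm:main}: precision and running time}\label{app:precision}

The numbers $(1-\alpha_i)^k$ may be too long to write exactly. Repeated squaring in floating point computes them to relative accuracy $2^{-B}$ in time polynomial in $B$, $\log k$, and the input length. Recall that $\Lambda_i\ge1-p_i$, and note that
\[
L_i(k)=(1-p_i)k+p_i\frac{1-(1-\alpha_i)^k}{\alpha_i}\ge1\qquad(k\ge1).
\]
Hence $\Lambda_i$, $q_i$, $L_i$, and $F_i$ can be computed to the same relative accuracy in polynomial time. This also holds for a survivor with $k_0$ failures, whose survival function is $\Lambda_i(k_0+\cdot)/\Lambda_i(k_0)$. The policy uses these quantities in four places.
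\begin{enumerate}[label=(\alph*)]
\item \emph{The linear programs.} In~\eqref{eq:LP}, round the coefficients of the capacity constraints down and those of the lower bounds on $v_i$ up. Use factors of at most $1+\eps$, and the same rounded values for every $I$. Then $\LP(I)\le(1+\eps)^2V_I$, and restrictions of feasible solutions remain feasible. Every solution satisfies the exact bounds on $v_i$ and satisfies the exact capacities up to a factor $1+\eps$. The right side of~\eqref{eq:drift} becomes $O(1+\eps at)$, so only absolute constants change in Proposition~\ref{prop:book} and~\eqref{eq:estimate}.
\item \emph{The thresholds $m_i$.} For any $k$, a constant-factor estimate of $q_i(k)$ certifies at least one of $q_i(k)\lambda_i\ge c_i+w_i$ and $q_i(k)\lambda_i\le2(c_i+w_i)$. The second holds at $k=T$. Binary search finds an $m_i$ at which the second holds, with the first holding at $m_i-1$ unless $m_i=0$. Put $\lambda_i'=\min\{\lambda_i,(c_i+w_i)/q_i(m_i)\}\in[\lambda_i/2,\lambda_i]$. Then $q_i(k)\lambda'_i\ge c_i+w_i$ for $k<m_i$, and $q_i(k)\lambda'_i\le c_i+w_i$ for $k\ge m_i$. Appendix~\ref{app:screen} applies with $\lambda'_i$ in place of $\lambda_i$, and only its absolute constants change.
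\item \emph{The minimizations.} Minimize $yW(y)$ within a factor $2$, and the objective of each fixed-budget rule within a factor $1+\eps$.
\item \emph{The compressed model.} Take each $\hat q(k)$ to be a multiple of $\alpha\xi^2$, which Step~2 of Appendix~\ref{app:few} permits. In Step~4, the compressed search succeeds with probability $\min\{1,\hat q/q(j)\}$ after a real success and $(\hat q-q(j))^+/(1-q(j))$ after a real failure. In period $t$ we have $j<t$ and $1-q(j)\ge1-p$. These probabilities can therefore be computed to $B$ bits in time polynomial in $B$, $\log t$, $\log(1/\xi)$, and the input length. Comparing them with a uniform variable generated bit by bit samples the outcome exactly in expected polynomial time.
\end{enumerate}
After enlarging the absolute constant in $\nu$, the proof in Appendix~\ref{app:main} still gives $J^{\rm SBP}\le(1+O(\eps))V^*$.

SBP solves $R+2$ linear programs whose size is polynomial in the input length and $1/\eps$. The screening parameters and the fixed budgets also take polynomial time. The one dynamic program has $(\ell_0/(\eps\delta_0))^{O(\ell_0)}$ states and plans. Its values solve a linear system of that size, so their bit lengths are polynomial in that size and the input length. Since $\log\ell_0=O(\eps^{-2}\log(1/\eps))$, the stated bound on $f$ follows. Each period then requires only table lookups, counter and queue updates, and the random draws described above.\qed

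\end{document}
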